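# Rank of Kernel Matrices on Arbitrary Particle Sets: Randomly Shifted Trees and an Isoperimetric Inequality at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical matrices with weak admissibility rely on rank bounds for neighboring boxes. These bounds are known for uniformly placed particles, and on a fixed tree they fail for general particles. We prove that they hold for **every set of $n$ particles** once the $2^d$-tree is translated by a single random vector. For an asymptotically smooth kernel with far-field rank $p\le n$, the expected largest rank in the whole tree is $O(p\log(2n/p))$ for vertex-sharing boxes, and $O(p^{1-d'/d}n^{d'/d})$ for boxes sharing a face of dimension $d'\ge1$. We also bound the number of blocks above each rank, which gives the usual storage and factorization costs of hierarchically semiseparable matrices with no assumption on the particles. For $d\ge2$, every particle set has an ordering in which any $m$ consecutive particles interact with the rest at rank $O(p^{1/d}m^{1-1/d})$. For non-polynomial power kernels and the logarithmic kernel, in dimension $d\ge2$ and at tolerance $\varepsilon\le n^{-C}$, we prove a converse. With high probability, **every** subset of $m\le n/2$ independent uniform particles has rank at least a constant times $\min\{m,p^{1/d}m^{1-1/d}\}$. In this regime, random particles are a worst case and the power of $\log(1/\varepsilon)$ is sharp.

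**Keywords:** Numerical rank, Hierarchical matrices, Weak admissibility, Nonuniform particles, Random shifts, Isoperimetric inequality.

**AMS Subject Classifications:** 65F55, 65F05, 60D05, 41A10.

## 1 Introduction

The fast multipole method (FMM) compresses only the interactions between well-separated clusters, and their rank is bounded however the particles are placed. Formats with **weak admissibility** also compress interactions between touching clusters. Examples are the hierarchically off-diagonal low-rank (HODLR), hierarchically semiseparable (HSS) and HODLR$d$D formats. Their structure is simpler, and the first two admit direct solvers, but their ranks depend on the particles.

Singh and Ambikasaran [15] asked what these ranks are for arbitrary particles, and took independent uniform particles as a model. This leaves two questions. Do the resulting bounds apply to particles that are clustered, graded or adversarial? Could a better choice of clusters beat them? This article answers the first question for all asymptotically smooth kernels, and the second for power and logarithmic kernels at high accuracy.

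### Existing Work vs. Our Approach

Weak admissibility was introduced in one dimension by Hackbusch, Khoromskij and Kriemann [6]. For uniformly placed particles, Khan, Kandappan and Ambikasaran [10] proved ranks of order $\log n$ across a vertex and $n^{d'/d}$ across a $d'$-dimensional face, up to logarithmic factors. Recent formats continue to build on these bounds [9]. For independent uniform particles, [15] obtained the expected ranks $O(p\log n)$ and $O(pn^{d'/d})$. The complexity estimates of Ho and Greengard [8] for direct solvers also assume randomly distributed points. In contrast, the adaptive FMM has been analyzed for general particles [14].

The closest work on nonuniform particles concerns graphs. Miller, Teng, Thurston and Vavasis [11] found separators of size $O(n^{1-1/d})$ in nearest-neighbor graphs. Teng [17] found separators of size $O(n^{1-1/d}\log^{1/d}n)$, for $d=2,3$, in the communication graphs of adaptive $n$-body methods. These results suggest the exponent $1-1/d$ for one well-chosen cut. We control all the blocks of a tree at once, without logarithmic loss, and we prove a lower bound on singular values.

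Several ingredients are borrowed. Random translations of dyadic grids are used by Arora [1] in approximation algorithms and by Nazarov, Treil and Volberg [12] in harmonic analysis. Cutting along a random dilation of a smallest heavy cube follows [16, 7]. Halving a cluster and its boundary together is an idea from graph layout [2], which we adapt to matrix rank.

### Highlights of the Article

- **One random shift suffices.** Theorem 3.1 bounds the distribution of ranks over the whole tree, for every particle set and every type of contact. The constants do not depend on the depth of the tree or on the smallest distance between particles.
- **A good ordering always exists.** For $d\ge2$, Theorem 3.3 bounds the rank of every index interval in terms of its own length. The bound improves for particles on lower-dimensional sets.
- **No choice of clusters does better on random particles.** For non-polynomial power kernels and the logarithm, with $d\ge2$ and $\varepsilon\le n^{-C}$, Theorem 3.4 gives the matching lower bound for all subsets simultaneously.

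### Outline of the Article

Section 2 fixes notation and lists the results we quote. Section 3 states the theorems. Section 4 develops the lemmas, and Section 5 proves the theorems. Section 6 concludes. Three lemmas needed for the lower bound are proved in Appendix A.

## 2 Preliminaries

### 2.1 Some Notations and Definitions

**Particles.** $P\subset[0,1)^d$ is a set of $n$ distinct points. Separate sources and targets are handled by taking their union. We write $|x|$ for the Euclidean norm, while $\operatorname{diam}$ and $\operatorname{dist}$ refer to the maximum norm. All cubes are axis-parallel.

**Blocks.** If $A$ is a matrix indexed by $P$, then $A(X,Y)$ is its block with rows in $P\cap X$ and columns in $P\cap Y$. The *cluster rank* of $I\subset P$ is
$$\rho(I)=\operatorname{rank}A(I,P\setminus I)+\operatorname{rank}A(P\setminus I,I).$$
It is subadditive over disjoint unions, and it changes by at most $2$ when one particle is added or removed. Also $\rho(I)\le2|I|$ and $\rho(P)=0$.

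**Kernel function.** We call $\mathcal K$ *asymptotically smooth* if, for some $\alpha\in\mathbb R$ and $C_0\ge1$,
$$|\partial_x^a\partial_y^b\mathcal K(x,y)|\le C_0^{|a|+|b|}\,a!\,b!\,|x-y|^{-\alpha-|a|-|b|}\tag{2.1}$$
whenever $|a|+|b|\ge1$ and $x\ne y$ lie in $[0,1]^d$. This includes the seven kernels studied in [15]. Put $\gamma=d-1$ if $\Delta_x^\mu\mathcal K=\Delta_y^\mu\mathcal K=0$ off the diagonal for some integer $\mu\ge1$. Otherwise put $\gamma=d$.

**Kernel matrix.** $K$ has entries $\mathcal K(x,y)$ for distinct $x,y\in P$. Its diagonal is arbitrary.

**Constants.** Throughout, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and the kernel. They may change between occurrences.

**Definition 2.1 ($\varepsilon$-approximation).** A matrix $\tilde K$ is an $\varepsilon$-approximation of $K$ if it has the same diagonal and
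$$|K(x,y)-\tilde K(x,y)|\le\varepsilon|x-y|^{-\alpha}\qquad(x\ne y).$$

For $\mathcal K=|x-y|^{-\alpha}$ this is a relative error bound on each entry. It implies relative error at most $\varepsilon$ on every off-diagonal block, in both the max-norm and the spectral norm. For $\log|x-y|$, where $\alpha=0$, it is an absolute error bound.

**Definition 2.2 (Far-field rank).** Let $p\ge1$ be an integer. A matrix $A$ has far-field rank at most $p$ if $A(I,J)$ and $A(J,I)$ have rank at most $p$ whenever $I,J\subset P$ are disjoint and $\operatorname{diam}I\le\operatorname{dist}(I,J)$.

### 2.2 Kernel Matrix Approximation

The standard FMM construction gives a single approximation that serves for all trees.

**Lemma 2.3.** *If $\mathcal K$ is asymptotically smooth, then $K$ has an $\varepsilon$-approximation of far-field rank at most $CL^\gamma$.*

*Proof.* Put $D=4dC_0$. For $x\ne y$, let $k(x,y)$ be the first level $k$ at which the dyadic cubes of side $2^{-k}$ containing $x$ and $y$ are at distance at least $D2^{-k}$. Define $\tilde K(x,y)$ by the Taylor polynomial of $\mathcal K$ of total degree $q$ about the centers of these two cubes. By (2.1), the error is at most $C2^{-q}|x-y|^{-\alpha}$. Hence some $q\le CL$ suffices.

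Let $\operatorname{diam}I\le\operatorname{dist}(I,J)=h$, and choose $k$ with $2^{-k}\le h/(D+2)<2^{1-k}$. Then $k(x,y)\le k$ on $I\times J$. So, for $y\in J$ and each dyadic cube $Q$ of side $2^{-k}$, the column $\tilde K(\cdot,y)$ agrees on $I\cap Q$ with one polynomial of degree at most $q$. The set $I$ meets a bounded number of such cubes, and therefore $\operatorname{rank}\tilde K(I,J)\le Cq^d$.

If $\Delta_x^\mu\mathcal K=0$, these polynomials are annihilated by $\Delta^\mu$ and lie in a space of dimension $O(q^{d-1})$. The block $\tilde K(J,I)$ is treated in the same way. ∎

### 2.3 Results Used from the Literature

**(F1) HSS matrices [5].** Consider a cluster tree in which each node has a bounded number of children, and put
$$\Sigma_k=\sum_{\text{clusters }I}\rho(I)^k+\sum_{\text{leaves }I}|I|^k.$$
Then $A$ has an exact HSS representation with $O(\Sigma_2)$ numbers. If $A$ is nonsingular, this representation can be factored, and a linear system solved, in $O(\Sigma_3)$ operations.

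**(F2) Remez inequality [4].** If $B\subset\mathbb R^d$ is a cube, $f$ is a real polynomial of degree at most $r$, with $r\ge1$, and $\tau>0$, then
$$\operatorname{vol}\{x\in B:|f(x)|<\tau^r\textstyle\sup_B|f|\}\le4d\tau\operatorname{vol}B.$$

**(F3) Uniform law of large numbers [18].** Let $V$ be a real space of polynomials containing the constants. The sets $\{|f|<a\}$, with $f\in V$ and $a>0$, have Vapnik–Chervonenkis dimension $O(\dim V)$. Hence, given at least $C(\dim V+q)$ independent samples, with probability at least $1-e^{-q}$ the empirical frequency of every such set differs from its probability by less than $1/8$.

**(F4) Isoperimetry in the grid [3].** A set of $a$ vertices of the grid $\{1,\dots,M\}^d$ is joined to its complement by at least $\min\{a,M^d-a\}^{1-1/d}$ edges.

## 3 Main Results

Let $\xi$ be uniform in $[0,1)^d$. The *shifted tree* is the $2^d$-tree with root $\xi+[-1,1)^d$. Its nodes other than the root are called *boxes*. For a matrix $A$ we count over all levels:

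- $\mathcal N_{d'}(r)$ is the number of ordered pairs of equal-sized boxes $X,Y$ whose closures meet in a $d'$-dimensional face and for which $\operatorname{rank}A(X,Y)>r$.
- $\mathcal N_*(r)$ is the number of boxes $Y$ with $\rho(P\cap Y)>r$.

Let $\mathcal R_{d'}$ be the largest rank among all pairs of equal-sized boxes that meet in a $d'$-dimensional face.

**Theorem 3.1 (Rank Distribution in a Shifted Tree).** *Let $P$ be any set of $n$ particles, and let $A$ have far-field rank at most $p\le n$. Both are fixed before $\xi$ is drawn. There are constants $c,C$, depending only on $d$, such that for all $t\ge C$ the following hold.*

*(i) For vertex-sharing boxes,*
$$\mathbb E\,\mathcal N_0(tp)\le C\frac np\,e^{-ct},\qquad \mathbb E\,\mathcal R_0\le Cp\log\frac{2n}p.$$

*(ii) For $1\le d'\le d-1$,*
$$\mathbb E\,\mathcal N_{d'}(tp)\le C\frac np\,t^{-d/d'},\qquad \mathbb E\,\mathcal R_{d'}\le Cp^{1-d'/d}n^{d'/d}.$$

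*(iii) $\mathcal N_*$ satisfies the same bound as $\mathcal N_{d-1}$.*

By Lemma 2.3, the theorem applies to an $\varepsilon$-approximation of any asymptotically smooth kernel matrix, with $p\le CL^\gamma$. By conditioning, it also covers random particles with any joint law independent of $\xi$.

The counts are those predicted by a uniform grid. There, about $n/m$ boxes hold $m$ particles each, and the rank bound for such a box is $tp$ with $t=(m/p)^{d'/d}$. Thus $n/m=(n/p)t^{-d/d'}$.

**Remark (The shift is needed).** Fix two neighboring boxes. Let $z$ be the center of their common face, and let $z\pm v$ be their centers. Place particles at $z\pm\lambda^iv$ for $1\le i\le n/2$, with $\lambda=10^{-4}$. For the kernel $1/|x-y|$, the block is a multiple of $(1/(\lambda^i+\lambda^j))_{ij}$. After its $(i,j)$ entry is multiplied by $\lambda^{(i+j)/2}$, every $\frac12$-approximation of this block is strictly diagonally dominant. Its rank is therefore $n/2$.

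**Corollary 3.2 (Cost of HSS Matrices).** *In the setting of Theorem 3.1, let $0<\eta<1$. With probability at least $1-\eta$, a coarsening of the shifted tree gives an HSS representation of $A$ with the costs below. The constants depend only on $d$ and $\eta$.*

| Dimension | Storage | Factorization, for nonsingular $A$ |
|---|---|---|
| $d=1$ | $O(np)$ | $O(np^2)$ |
| $d=2$ | $O(np\log(2n/p))$ | $O(p^{3/2}n^{3/2})$ |
| $d\ge3$ | $O(p^{2/d}n^{2-2/d})$ | $O(p^{3/d}n^{3-3/d})$ |

In $n$, these are the costs estimated in [8] for randomly distributed points. We do not count the work of forming the representation.

The shifted tree can be very unbalanced, which matters for formats without nested bases. The next theorem provides balanced trees. We say that $P$ has *dimension at most $s$, with constant $\Lambda$*, if for all $0<h\le\ell$ the particles in any closed cube of side $\ell$ can be covered by at most $\Lambda(\ell/h)^s$ closed cubes of side $h$. Every $P$ has this property with $s=d$ and $\Lambda=2^d$.

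**Theorem 3.3 (Ordering of Arbitrary Particles).** *Let $s>1$, let $P$ have dimension at most $s$ with constant $\Lambda$, and let $A$ have far-field rank at most $p$. Then $P$ has an ordering in which every set $I$ of consecutive particles satisfies*
$$\rho(I)\le C\,p^{1/s}|I|^{1-1/s},$$
*where $C$ depends only on $d,s,\Lambda$.*

For example, one may take $s=2$ for particles on a fixed compact Lipschitz surface, however they are graded.

For the lower bound we consider the kernels
$$\mathcal K(x,y)=|x-y|^{-\alpha}\quad(\alpha\ne0,-2,-4,\dots),\qquad\text{or}\qquad\mathcal K(x,y)=\log|x-y|\quad(\alpha=0).\tag{3.1}$$
For them, $\gamma=d-1$ if $d-\alpha$ is a positive even integer, and $\gamma=d$ otherwise.

**Theorem 3.4 (Isoperimetric Inequality for the Rank).** *Let $d\ge2$, and let $\mathcal K$ be as in (3.1). There are $c,C>0$ with the following property. Let $n\ge C$ and $\varepsilon\le n^{-C}$, and let $P$ consist of $n$ independent uniform particles. With probability at least $1-1/n$, for every $S\subset P$ with $m=|S|\le n/2$, the block $K(S,P\setminus S)$ has at least*
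$$c\,\min\{m,\;L^{\gamma/d}m^{1-1/d}\}\tag{3.2}$$
*singular values of size at least $\sqrt\varepsilon$.*

*On the same event, (3.2) is a lower bound for the rank of this block in every $\varepsilon$-approximation of $K$. It is also a lower bound for the rank of any approximation of the block with relative error $\varepsilon$ in the max-norm or the spectral norm.*

**Corollary 3.5 (Random Particles Are a Worst Case).** *Let $d,\mathcal K,n,\varepsilon$ be as in Theorem 3.4.*

*(i) Let $w_\varepsilon(P)$ be the minimum of $\max_I\rho(I)$ over all $\varepsilon$-approximations and all binary cluster trees with singleton leaves. Then*
$$\max_{|P|=n}w_\varepsilon(P)=\Theta\big(\min\{n,\;L^{\gamma/d}n^{1-1/d}\}\big).$$
*Independent uniform particles attain this order with probability at least $1-1/n$.*

*(ii) On the event of Theorem 3.4, let $L^\gamma\le m\le n/4$. For every $\varepsilon$-approximation, every binary cluster tree whose leaves have fewer than $m$ particles contains at least $n/(4m)$ clusters with $\rho(I)\ge cL^{\gamma/d}m^{1-1/d}$.*

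Part (ii) shows that, in this regime, no other choice of tree improves the rank distribution in Theorem 3.1(iii). Table 1 lists some cases of the sharp law.

| Kernel, with $r=\lvert x-y\rvert$ | $d=2$ | $d=3$ |
|---|---|---|
| $\log r$ | $m^{1/2}L^{1/2}$ | $m^{2/3}L$ |
| $1/r$ or $r$ | $m^{1/2}L$ | $m^{2/3}L^{2/3}$ |

*Table 1: The common order of the bounds in Theorems 3.3 and 3.4, for $L^\gamma\le m\le n/2$ and $\varepsilon\le n^{-C}$.*

## 4 Fundamental Framework and Problem Setup

### 4.1 Marked Cubes

We first summarize $P$ by at most $n/p$ cubes of the *unshifted* dyadic tree of $[0,1)^d$. Start at a level where each cube holds at most one particle. No cube at or below this level is marked. Then move upwards.

A particle of a cube $Q$ is *loose in $Q$* if it lies in no marked proper subcube of $Q$. Put
$$w(Q)=\#\{\text{particles loose in }Q\}+p\cdot\#\{\text{maximal marked proper subcubes of }Q\},$$
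and mark $Q$ if $w(Q)\ge2p$.

**Lemma 4.1.** *Every dyadic cube has $w(Q)\le2^{d+1}p$, and at most $n/p$ cubes are marked.*

*Proof.* A marked child of $Q$ contributes $p$ to $w(Q)$. An unmarked child contributes its own weight, which is less than $2p$. This proves the first claim.

Suppose that $b$ cubes are marked. Each particle is loose in at most one marked cube, and each marked cube is a maximal marked proper subcube of at most one marked cube. Summing $w$ over the marked cubes gives $2pb\le n+pb$. ∎

Let $Y$ be a box of side $\ell$, and let $X$ be a set disjoint from $Y$. A marked cube $Q$ of side $h<\ell$ is *exposed for $(X,Y)$* if it meets $Y$ and $\operatorname{dist}(Q,X)<h$.

**Lemma 4.2.** *If $b$ cubes are exposed for $(X,Y)$, then $A(X,Y)$ and $A(Y,X)$ have rank at most $2^{d+1}p\,(2^d+b)$.*

*Proof.* To *open* a cube is to replace it by its loose particles and its maximal marked proper subcubes. Open the dyadic cubes of side $\ell$ that meet $Y$, of which there are at most $2^d$. Then keep opening exposed cubes until none remains.

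Now $P\cap Y$ is covered by single particles and by marked cubes that are not exposed. Each single particle contributes at most $1$ to the rank. By Definition 2.2, each remaining cube contributes at most $p$. The total is at most the sum of $w$ over the opened cubes, and Lemma 4.1 applies. ∎

### 4.2 Splitting a Cluster

In this subsection we assume the hypotheses of Theorem 3.3, and constants may depend on $d,s,\Lambda$. Put
$$\phi(m)=p^{1/s}m^{1-1/s},\qquad\theta=\frac1{3^d+1}.$$
In the next lemma, it is essential that $\rho(I)$ has coefficient one.

**Lemma 4.3.** *Every $I\subset P$ with $m=|I|\ge2$ has a partition into sets $I_1,I_2$ of size at most $(1-\theta)m$ such that*
$$\rho(I_1)+\rho(I_2)\le\rho(I)+C\phi(m).$$

*Proof.* If $m\le\max\{p,1/\theta\}$, split $I$ as evenly as possible and use $2m\le C\phi(m)$.

Otherwise take a smallest closed cube containing at least $\theta m$ particles of $I$. Its side is positive, so we may translate and rescale it to $[-1,1]^d$. The cube $[-2,2]^d$ is a union of $3^d$ cubes of side $4/3$, and so it contains fewer than $3^d\theta m=(1-\theta)m$ particles of $I$. For $t\in[1,2]$ put
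$$U=\{x\in P:\|x\|_\infty\le t\},\qquad I_1=I\cap U,\qquad I_2=I\setminus U.$$
Both parts have the required size.

Choose $t$ uniformly. We estimate
$$\lambda=\operatorname{rank}A(I_1,P\setminus U)+\operatorname{rank}A(I_2,U)$$
by sorting the rows into three types. Write $h(x)=\big|\|x\|_\infty-t\big|$, and choose the integer $J\ge0$ with $2^{Js}\le m/p<2^{(J+1)s}$.

1. Rows with $\|x\|_\infty>6$ are at distance at least $\operatorname{diam}U$ from $U$. Together they contribute at most $p$.
2. The expected number of rows with $h(x)\le2^{-J}$ is at most $2^{1-J}m$.
3. Every other row has $2^{-j}<h(x)\le2^{1-j}$ for some $-2\le j\le J$. For each $j$, partition $I\cap[-6,6]^d$, independently of $t$, into at most $C2^{js}$ groups of diameter at most $2^{-j}$. A given group contains such a row with probability at most $6\cdot2^{-j}$. By Definition 2.2, its rows of this type contribute at most $2p$.

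The expected total is at most
$$p+2^{1-J}m+Cp\sum_{j=-2}^J2^{j(s-1)}\le C\phi(m).$$
Fix $t$ for which this count is at most $C\phi(m)$. The count is purely geometric, so it bounds $\lambda$ both for $A$ and for $A^T$.

Put $O_1=U\setminus I$ and $O_2=P\setminus(U\cup I)$. The matrix $A(I,P\setminus I)$ differs by rank at most $\lambda$ from the block diagonal matrix with blocks $A(I_1,O_1)$ and $A(I_2,O_2)$. Therefore
$$\sum_{i=1}^2\operatorname{rank}A(I_i,P\setminus I_i)\le\lambda+\sum_{i=1}^2\operatorname{rank}A(I_i,O_i)\le2\lambda+\operatorname{rank}A(I,P\setminus I).$$
Adding the same inequality for $A^T$ completes the proof. ∎

**Lemma 4.4.** *Every $I\subset P$ with $m=|I|\ge2$ has a partition into sets of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, each of cluster rank at most $\frac12\rho(I)+C\phi(m)$.*

*Proof.* Apply Lemma 4.3 recursively down to singletons, and order $I$ by the leaves of the resulting tree. Let $J$ be an interval in this order. Starting from $I$, perform only the splits of those nodes that meet both $J$ and $I\setminus J$. There are at most two such nodes at depth $i$, each of size at most $(1-\theta)^im$. Every final piece lies in $J$ or in $I\setminus J$. By subadditivity and $s>1$,
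$$\rho(J)+\rho(I\setminus J)\le\rho(I)+C\sum_{i\ge0}\phi((1-\theta)^im)\le\rho(I)+C\phi(m).\tag{4.1}$$

Now slide an interval $J$ of length $\lfloor m/2\rfloor$ from the left end to the right end. The difference $\rho(J)-\rho(I\setminus J)$ changes by at most $8$ in each step. The first and last intervals are complementary up to one particle, so the first and last differences have a sum of modulus at most $4$. Hence the difference has modulus at most $4$ at some position. Together with (4.1), this proves the lemma. ∎

### 4.3 Random Particles in a Pair of Cubes

Here $d\ge2$, the kernel is as in (3.1), and $q\ge1$ is an integer. The aim is to place charges on a set of sources chosen by an adversary, so that they create a prescribed field in one nearby cube and almost no field far away.

Put $\mu=(d-\alpha)/2$ if $\gamma=d-1$, and $\mu=\infty$ otherwise. Let $V$ be the space of real polynomials of degree at most $4q$ annihilated by $\Delta^\mu$, with no constraint when $\mu=\infty$. It is invariant under similarities, and $\dim V\le Cq^\gamma$. A finite subset $T$ of a cube $B$ is *norming* if
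$$\sup_B|f|\le(32d)^{4q}\max_T|f|\qquad\text{for all }f\in V.$$

Write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. For a real polynomial $\psi(u_1,\dots,u_\gamma)$, define a polynomial $\mathcal E\psi$ on $\mathbb R^d$ as follows. If $\gamma=d$, put $\mathcal E\psi=\psi$. If $\gamma=d-1$, take the harmonic extension
$$\mathcal E\psi=\sum_{i\ge0}\frac{(-1)^iu_d^{2i}}{(2i)!}\,\Delta^i\psi.$$
Finally, put $x^*=x/|x|^2$ and $B_R=[-\frac1{2R},\frac1{2R}]^d$.

**Lemma 4.5 (Sources).** *There is $C_1\ge1$ such that, given at least $C_1q^\gamma$ independent uniform particles in a cube, with probability at least $1-e^{-q}$ every subset containing at least a quarter of them is norming.*

**Lemma 4.6 (Charges).** *There are constants $C$ and $R_0\ge2\sqrt d$, independent of $q$, with the following property. Let $R\ge R_0$, let $T\subset B_R$ be norming, and let $\psi$ have degree at most $q$ and $\|\psi\|_1=1$. Then there are real charges $(c_y)_{y\in T}$ with*
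$$\sum_yc_y=0,\qquad\sum_y|c_y|\le(CR^3)^q,$$
*for which $\Phi(x)=|x|^\alpha\sum_yc_y\mathcal K(x,y)$ satisfies*
$$|\Phi(x)-\mathcal E\psi(x^*)|\le(C/R)^q\ \text{ on }e_1+B_R,\qquad|\Phi(x)|\le(C/R)^q\ \text{ for }|x|\ge R.$$

**Lemma 4.7 (Targets).** *Given $R\ge R_0$ and $C_2\ge1$, there is $\delta>0$, independent of $q$, with the following property. Take $N'\le C_2q^\gamma$ independent uniform particles in $e_1+B_R$. With probability at least $1-N'e^{-q/(8d)}$, every subset of $k\le\delta q^\gamma$ particles contains particles $x_1,\dots,x_l$, with $l\ge k/2$, for which there are polynomials $\psi_1,\dots,\psi_l$ such that:*

*(i) each $\psi_b$ has degree at most $q$ and $\|\psi_b\|_1=1$;*

*(ii) the matrix $(\mathcal E\psi_b(x_a^*))_{a,b}$ is triangular, its entries have modulus at most $e^{q/2}$, and its diagonal entries have modulus at least $e^{-q}$.*

These three lemmas are proved in Appendix A.

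## 5 Proof of Theorems

### 5.1 Rank Distribution in a Shifted Tree

**Proof of Theorem 3.1.** Let $X,Y$ be boxes of side $\ell$ whose closures meet in a $d'$-dimensional face $F$. For $y\in Y$ we have $\operatorname{dist}(y,X)=\operatorname{dist}(y,F)$. Hence an exposed cube of side $h$ has its center within $3h$ of $F$. We say that it has *relative depth* $j\ge1$ if $h=2^{-j}\ell$. We count exposed cubes in two ways.

*For a fixed pair of boxes.* At most $C2^{jd'}$ dyadic cubes of relative depth $j$ lie this close to $F$. Let $b_J(X,Y)$ be the number of exposed cubes of relative depth greater than $J$. Lemma 4.2 gives, for every $J\ge0$,
$$\operatorname{rank}A(X,Y)\le C'p\Big(\sum_{j=0}^J2^{jd'}+b_J(X,Y)\Big),\tag{5.1}$$
where $C'$ depends only on $d$.

*For a fixed marked cube.* The marked cubes do not depend on $\xi$. A marked cube of side $h$ is exposed for a bounded number of pairs of side $2^jh\le1$. It is exposed for none of them unless, for at least $d-d'$ indices $i$, the $i$th coordinate of its center lies within $3h$ of $\xi_i+2^jh\mathbb Z$. This event has probability at most $C2^{-j(d-d')}$. Summing over $j>J$ and using Lemma 4.1, we get
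$$\mathbb E\sum_{(X,Y)}b_J(X,Y)\le C\frac np\,2^{-J(d-d')},\tag{5.2}$$
where the sum includes all levels of the tree.

Let $t\ge2C'$, and take the largest $J$ with $C'\sum_{j=0}^J2^{jd'}\le t/2$. By (5.1), a pair of rank greater than $tp$ has $b_J(X,Y)>t/(2C')$. Hence (5.2) gives
$$\mathbb E\,\mathcal N_{d'}(tp)\le C\frac n{pt}\,2^{-J(d-d')}.$$
If $d'=0$, then $J\ge t/(2C')-2$. If $d'\ge1$, then $2^{Jd'}\ge ct$. These give the bounds on $\mathcal N_{d'}$ in (i) and (ii).

For the largest rank, use $\mathbb P(\mathcal R_{d'}>tp)\le\min\{1,\mathbb E\,\mathcal N_{d'}(tp)\}$ and integrate over $t$. In case (ii) the integral converges because $d/d'>1$.

For (iii), take $X=\mathbb R^d\setminus Y$. An exposed cube of side $h$ now has its center within $3h$ of one of the $2d$ facets of $Y$. Thus (5.1) holds for $\rho(P\cap Y)$ and (5.2) holds for the sum over boxes, both with $d'=d-1$. The rest is unchanged. ∎

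**Proof of Corollary 3.2.** Apply the marking of Section 4.1 to the shifted tree itself. Keep the root and the marked boxes, and attach to each of them one leaf containing its loose particles. Discard empty and repeated clusters. Put $N=n/p$. By Lemma 4.1, this tree has $O(N)$ clusters, a bounded number of children per cluster, and $O(p)$ particles per leaf. If no box has cluster rank above $t_0p$, then for $k=2,3$,
$$p^{-k}\Sigma_k\le CN+k\int_C^{t_0}t^{k-1}\mathcal N_*(tp)\,dt.\tag{5.3}$$

For $d=1$, take $t_0=\infty$. The right side then has expectation $O(N)$.

For $d\ge2$, put $\beta=d/(d-1)$ and $t_0=C''(N/\eta)^{1/\beta}$ with $C''$ large. By Theorem 3.1(iii), some box has cluster rank above $t_0p$ with probability at most $\eta/3$. The right side of (5.3) has expectation at most
$$CN+CN\int_1^{t_0}t^{k-1-\beta}\,dt.$$
This is $O(N\log(2N))$ when $k=\beta=2$, and $O(N^{k/\beta})$ when $k>\beta$.

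In every dimension, apply Markov's inequality for $k=2$ and $k=3$, each with failure probability $\eta/3$, and use (F1). ∎

### 5.2 Ordering of Arbitrary Particles

**Proof of Theorem 3.3.** Starting from $P$, apply Lemma 4.4 recursively down to singletons, and order $P$ by the leaves. The $k$th ancestor of a node $J$ has at most $2^{k+1}|J|$ particles. Since $\rho(P)=0$, iterating the lemma gives
$$\rho(J)\le C\sum_{k\ge1}2^{1-k}\phi(2^{k+1}|J|)\le C\phi(|J|)\sum_{k\ge1}2^{-k/s}\le C\phi(|J|).$$

An interval $I$ is the disjoint union of the maximal nodes contained in it. There are at most two of these at each depth, and each has size at most $|I|$. The size of a node at depth $i$ is within a factor $2$ of $n2^{-i}$. As $s>1$, subadditivity and a geometric sum give $\rho(I)\le C\phi(|I|)$. ∎

### 5.3 The Isoperimetric Inequality

**Proof of Theorem 3.4.** Fix the constants in the following order. Take $C_1$ from Lemma 4.5 and put $C_2=2^{d+2}C_1$. Choose an integer $R\ge R_0$ so large that the errors in Lemma 4.6 are at most $e^{-4q}$. Choose $\delta$ so that Lemma 4.7 holds for both $R$ and $R+1$. We first work with any integer $q$ satisfying
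$$C_3\log n\le q\le c_3n^{1/\gamma},\tag{5.4}$$
where $C_3$ is sufficiently large and $c_3$ is sufficiently small.

**Step 1: An event that does not depend on $S$.** Divide $[0,1)^d$ into $M^d$ equal *cells*, where
$$M=\big\lfloor(n/(2C_1q^\gamma))^{1/d}\big\rfloor\ge2R+2.$$
The mean number of particles in a cell is $N=n/M^d$, and $2C_1q^\gamma\le N\le2^{d+1}C_1q^\gamma$.

A *link* is an ordered pair of cells $(X,Y)$ with $X=Y+ve/M$, where $v\in\{R,R+1\}$ and $e$ is a signed coordinate vector. Its *local coordinates* are given by a fixed similarity that maps $Y$ to $B_v$ and $X$ to $e_1+B_v$, up to their boundaries.

Consider the event on which:

- every cell contains between $N/2$ and $2N$ particles;
- the conclusion of Lemma 4.5 holds in every cell;
- the conclusion of Lemma 4.7 holds in the first cell of every link, in local coordinates.

Given the numbers of particles in the cells, the particles in each cell are independent and uniform. By Chernoff's inequality and the two lemmas, the event fails with probability at most $Cn^2e^{-q/(8d)}\le1/(2n)$. Assume that it holds, and fix any $S$ with $1\le m=|S|\le n/2$. Put $T=P\setminus S$.

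**Step 2: Many links join $S$ to $T$.** Call a cell *rich* if at least a quarter of its particles belong to $T$, and *poor* otherwise. A poor cell contains at least $3N/8$ particles of $S$. Call a link $(X,Y)$ *active* if $Y$ is rich, and give it the weight $|S\cap X|$. We claim that the total weight $W$ of the active links satisfies
$$W\ge c\min\{m,\;N^{1/d}m^{1-1/d}\}.\tag{5.5}$$

Suppose first that at least half of $S$ lies in rich cells. For each rich cell $Q$, choose a cell $Q'$ that is $R$ steps away along the first axis. If $Q'$ is rich, then $(Q,Q')$ is active with weight $|S\cap Q|$. Otherwise $(Q',Q)$ is active with weight at least $3N/8\ge\frac3{16}|S\cap Q|$. Each link is obtained at most twice, so $W\ge cm$.

In the remaining case, the number $a$ of poor cells is at least $m/(4N)$. The poor cells hold at most $n/4$ particles of $T$, so the rich cells hold at least $n/4$. There are therefore at least $M^d/8\ge a/8$ rich cells. By (F4), there are at least $ca^{1-1/d}$ adjacent pairs consisting of a poor cell $Q$ and a rich cell $Q'$.

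For each such pair, choose a cell $Q''$ on the same grid line that is $R$ steps from one of them and $R+1$ steps from the other. If $Q''$ is rich, take the link $(Q,Q'')$. Otherwise take $(Q'',Q')$. The chosen link is active and has weight at least $3N/8$. Each link is obtained a bounded number of times, so $W\ge cN(m/N)^{1-1/d}$. This proves (5.5).

**Step 3: Separating the links.** Sort the active links by $e$, by $v$, and by the grid position of $Y$ modulo $3(R+1)^2$. There are boundedly many classes, so one class $\mathcal F$ has total weight at least $cW$. The links in $\mathcal F$ use distinct cells. In the local coordinates of any one of them, the first cells of all the others lie in $\{|x|\ge v\}$.

For each $(X,Y)\in\mathcal F$, take
$$\min\{|S\cap X|,\lfloor\delta q^\gamma\rfloor\}\ge c|S\cap X|$$
particles of $S\cap X$. Lemma 4.7 retains at least half of them and supplies one polynomial for each retained particle. The set $T\cap Y$ is norming, so Lemma 4.6 turns each of these polynomials into a vector of charges on $T\cap Y$.

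Let $S'$ be the set of all retained particles, so that $k=|S'|\ge cW$. Let $Z$ be the $|T|\times k$ matrix whose columns are the charge vectors, extended by zero.

**Step 4: Singular values.** Consider a column of $Z$ that belongs to a link whose second cell has center $z$. Its potential at $x$ is $|x-z|^{-\alpha}\Phi(\hat x)$, where $\hat x$ is the local coordinate of $x$. For power kernels this follows from homogeneity. For the logarithm it follows because the charges sum to zero.

Let $\Theta$ be the diagonal matrix with entries $|x-z(x)|^\alpha$ for $x\in S'$, where $z(x)$ is the center of the second cell in the link of $x$. Then
$$\Theta\,K(S',T)\,Z=H+F,$$
where $H$ is block diagonal with the triangular blocks of Lemma 4.7. All the distances $|x-z|$ involved lie between $1/n$ and $\sqrt d$. By Lemma 4.6, each entry of $F$ has modulus at most $(\sqrt d\,n)^{|\alpha|}e^{-4q}$. For $C_3$ large we therefore have
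$$\|F\|_2\le e^{-3q},\qquad\|H\|_2\le e^q,\qquad|\det H|\ge e^{-qk},\qquad\|\Theta\|_2\|Z\|_2\le e^{Cq}.$$

If exactly $j$ singular values of $H$ are at least $e^{-2q}$, then $|\det H|\le e^{qj-2q(k-j)}$. Hence $j\ge k/3$. By Weyl's inequality, $H+F$ has at least $k/3$ singular values of size at least $e^{-3q}$. It follows that $K(S,T)$ has at least
$$k/3\ge c\min\{m,\;q^{\gamma/d}m^{1-1/d}\}$$
singular values of size at least $e^{-C_4q}$, for a constant $C_4$.

**Step 5: Choice of $q$.** Put
$$q=\big\lfloor\min\{L/(2C_4),\;c_3n^{1/\gamma}\}\big\rfloor.$$
If $n\ge C$ and $\varepsilon\le n^{-C}$ with $C$ large, then (5.4) holds. Moreover, $e^{-C_4q}\ge\sqrt\varepsilon$ and $q^\gamma\ge c\min\{L^\gamma,n\}$. Since $n^{1/d}m^{1-1/d}\ge m$, this proves (3.2).

Finally, with probability at least $1-1/(2n)$, no two particles are within distance $n^{-3}$. All off-diagonal entries of $K$ and all the numbers $|x-y|^{-\alpha}$ then have modulus at most $n^{C'}$, where $C'$ depends only on $d$ and $\alpha$. Each of the three kinds of approximation in the theorem thus has spectral error at most $\varepsilon n^{C'+1}$. For $C$ large this is less than $\sqrt\varepsilon$, so the rank of the approximation is at least (3.2). ∎

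**Proof of Corollary 3.5.** The upper bound in (i) follows from Lemma 2.3, Theorem 3.3 with $s=d$, and $\rho(I)\le2n$. Every binary tree with singleton leaves has a cluster with between $n/3$ and $2n/3$ particles. Applying Theorem 3.4 to this cluster or its complement gives the lower bound.

For (ii), let $I_0$ be the smallest cluster with more than $n-m$ particles. The maximal clusters inside $I_0$ with fewer than $m$ particles partition $I_0$, so their number $b$ exceeds $n/m-1$. They are the leaves of a binary tree with $b-1$ inner nodes. Every inner node other than $I_0$ has between $m$ and $n-m$ particles. There are $b-2>n/m-3\ge n/(4m)$ such nodes, and Theorem 3.4 applies to each of them or to its complement. ∎

## 6 Conclusion

For asymptotically smooth kernels, the randomness that [15] places in the particles can be moved to the tree. After one random translation, every particle set obeys the uniform rank bounds in expectation, and the usual HSS storage and factorization costs follow. For non-polynomial power kernels and the logarithm, with $d\ge2$ and $\varepsilon\le n^{-C}$, independent uniform particles are as hard as any particle set once the cluster tree is optimized. In this sense they are a correct model of arbitrary particles.

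Three questions remain. The lower bound does not cover fixed tolerances or kernels such as $e^{-|x-y|}$. The ordering in Theorem 3.3 depends on the matrix, and we have not given a near-linear algorithm for finding it. Finally, we have not optimized the constants or measured them in numerical experiments.

## Appendix A: Detailed Proofs of Lemmas 4.5, 4.6 and 4.7

For polynomials of degree at most $r$, we use the standard bounds
$$\sup_{[-1,1]^d}|f|\le\|f\|_1\le C^r\sup_{[-1,1]^d}|f|.\tag{A.1}$$
The operator $\mathcal E$ preserves homogeneous degree and commutes with translations in $u_1$. If $\deg\psi\le r$, then $\|\Delta\psi\|_1\le r(r-1)\|\psi\|_1$. Iterating this gives
$$\|\mathcal E\psi\|_1\le\sum_i\binom r{2i}\|\psi\|_1\le2^r\|\psi\|_1.\tag{A.2}$$

### A.1 Proof of Lemma 4.5

Let $B$ be the cube. For nonzero $f\in V$, (F2) shows that the set
$$\{x\in B:|f(x)|<(32d)^{-4q}\textstyle\sup_B|f|\}$$
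occupies at most one eighth of $B$. Since $\dim V\le Cq^\gamma$ and $\gamma\ge1$, (F3) applies when $C_1$ is large. With probability at least $1-e^{-q}$, each of these sets contains fewer than a quarter of the particles. A subset with at least a quarter of the particles then has a point outside each such set, and so it is norming. ∎

### A.2 Proof of Lemma 4.6

**The multipole expansion.** Let $\sigma$ be the normalized measure on the unit sphere. Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$, and let $\mathcal Z_l(u,y)$ be its reproducing kernel for $L^2(\sigma)$. The generating function and the connection formula for Gegenbauer polynomials [13] give, for $|y|<|x|$,
$$|x|^\alpha|x-y|^{-\alpha}=1+\sum_{k\ge1}G_k(x^*,y),\tag{A.3}$$
where
$$G_k(u,y)=\sum_{0\le j\le k/2}a_{kj}|u|^{2j}|y|^{2j}\mathcal Z_{k-2j}(u,y),\qquad a_{kj}=\frac{(\frac\alpha2)_{k-j}\,(\frac{\alpha-d+2}2)_j}{(\frac d2)_{k-j}\;j!}.$$
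Here $(a)_j$ is the rising factorial. Differentiating at $\alpha=0$ gives the same expansion for $\log|x-y|$, with the first term $1$ replaced by $\log|x|$ and with $(\frac\alpha2)_{k-j}$ replaced by $-\frac12(k-j-1)!$.

In all cases of (3.1), $a_{kj}=0$ exactly when $j\ge\mu$. Otherwise $a_{kj}$ is a product of $k$ ratios whose moduli are bounded above and below, so $C^{-k}\le|a_{kj}|\le C^k$. In particular,
$$|G_k(u,y)|\le(C|u||y|)^k.\tag{A.4}$$

For $k\le4q$, the homogeneous elements of $V$ of degree $k$ form the space
$$V_k=\bigoplus_{0\le j\le k/2,\ j<\mu}|y|^{2j}\mathcal H_{k-2j}.$$
Thus $G_k(u,\cdot)\in V_k$. The operator $h\mapsto\int G_k(\cdot,y)h(y)\,d\sigma(y)$ multiplies the $j$th summand by $a_{kj}$. The summands are orthogonal in $L^2(\sigma)$, so this operator is invertible on $V_k$, with inverse of norm at most $C^k$.

**A polynomial with prescribed behavior at two points.** Put
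$$\chi(t)=\sum_{i=q}^{2q-1}\binom{2q-1}it^i(1-t)^{2q-1-i}.$$
Then $t^q$ divides $\chi$, $(1-t)^q$ divides $1-\chi$, and $\|\chi\|_1\le9^q$. Let $g=\mathcal E(\chi(u_1)\psi)$. It has the form $g=\sum_{k=q}^{3q}g_k$ with $g_k\in V_k$, and $\|g\|_1\le C^q$ by (A.2).

The polynomial $v\mapsto(g-\mathcal E\psi)(e_1+v)$ is the image under $\mathcal E$ of a polynomial divisible by $v_1^q$. So it too has no terms of degree below $q$, and its coefficient norm is at most $C^q$.

For $|x|\ge R$ we have $|x^*|\le1/R$. On $e_1+B_R$ we have $|x^*-e_1|=|x-e_1|/|x|\le C/R$. Consequently, for $R_0$ large,
$$|g(x^*)-\mathcal E\psi(x^*)|\le(C/R)^q\ \text{ on }e_1+B_R,\qquad|g(x^*)|\le(C/R)^q\ \text{ for }|x|\ge R.\tag{A.5}$$

**The charges.** For $q\le k\le3q$, choose $h_k\in V_k$ with
$$\int G_k(\cdot,y)h_k(y)\,d\sigma(y)=g_k,\qquad\|h_k\|_{L^2(\sigma)}\le C^q.$$
For $f\in V$ with homogeneous parts $f_k$, define
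$$\Gamma(f)=\sum_{k=q}^{3q}\int f_kh_k\,d\sigma.$$
Rescaling (A.1) gives $\|f_k\|_1\le C^q(2R)^k\sup_{B_R}|f|$. Since $T$ is norming,
$$|\Gamma(f)|\le(CR^3)^q\max_T|f|.$$
By the Hahn–Banach theorem, there are charges with $\sum_y|c_y|\le(CR^3)^q$ such that $\Gamma(f)=\sum_{y\in T}c_yf(y)$ for all $f\in V$.

Taking $f=1$ gives $\sum_yc_y=0$. Taking $f=G_k(x^*,\cdot)$ for $1\le k\le4q$ and using (A.3) gives
$$\Phi(x)=g(x^*)+\sum_{k>4q}\sum_{y\in T}c_yG_k(x^*,y).$$
In both regions of (A.5) we have $|x^*|\le2$. By (A.4), for $R_0$ large, the remainder is at most
$$(CR^3)^q(C/R)^{4q}\le(C'/R)^q.$$
Together with (A.5), this proves the lemma. ∎

### A.3 Proof of Lemma 4.7

In this proof, constants may depend on $R$ and $C_2$. Fix a set of $k$ indices, where $1\le k\le\delta q^\gamma$, and denote the corresponding particles by $x_1,\dots,x_k$. Put
$$r=\lceil\gamma k^{1/\gamma}\rceil\le2dk^{1/\gamma},\qquad t=q/r.$$
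Then
$$t\ge\frac{\delta^{-1/\gamma}}{2d},\qquad\frac{q^\gamma}k\le(2dt)^\gamma,\qquad tk\ge\frac q{2d}.\tag{A.6}$$
By taking $\delta$ small, we may assume that $t$ exceeds any prescribed constant. In particular, $r\le q/4$.

The polynomials of degree at most $r$ in $\gamma$ variables form a space of dimension greater than $k$. For each $b$, we can therefore choose $\psi_b$ in this space, as a measurable function of $x_1,\dots,x_{b-1}$, such that
$$\|\psi_b\|_1=1,\qquad\mathcal E\psi_b(x_a^*)=0\quad(a<b).$$
All the points $x_a^*$ lie in $[-2,2]^d$. By (A.2), all the values $\mathcal E\psi_b(x_a^*)$ have modulus at most $4^r\le e^{q/2}$.

Call $b$ *bad* if $|\mathcal E\psi_b(x_b^*)|<e^{-q}$. Since $\mathcal E\psi_b$ extends $\psi_b$, (A.1) gives $\sup_{[-2,2]^d}|\mathcal E\psi_b|\ge C^{-r}$. The point $x_b^*$ is independent of the earlier points and has a bounded density. By (F2), the conditional probability that $b$ is bad, given the earlier points, is at most $Ce^{-t}\le1$. Hence more than half of the indices are bad with probability at most $2^k(Ce^{-t})^{k/2}$.

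There are at most $(eN'/k)^k$ sets of $k$ indices. By (A.6), and for $\delta$ small, the probability that one of them has more than $k/2$ bad indices is at most
$$\big(Ct^\gamma e^{-t/2}\big)^k\le e^{-tk/4}\le e^{-q/(8d)}.$$
Sum this over $k\le N'$. Outside the resulting event, deleting the bad indices from any set leaves at least $k/2$ particles and the required triangular matrix. ∎
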